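# Doubly Adversarial Federated Bandits with Part-Time Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In a doubly adversarial federated bandit, each agent observes its own loss but is judged on an average of all agents' losses. We ask what each of $N$ agents can be promised when agents take part in different rounds and each competes with the best of $K$ arms on its own rounds. For every participation schedule, we characterize the attainable vectors of regrets by a semidefinite condition. The condition is necessary up to a universal constant, even for a central controller. It is sufficient up to logarithmic factors and an additive term for communication delay. As a consequence, suppose that at least $n\ge2$ agents are active in each round and the network has bounded diameter. Over worst-case schedules, the best guarantee proportional to $\sqrt{T_v}$, for every agent $v$ with $T_v$ active rounds, is
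$$\tilde\Theta\Big(\sqrt{\big(1+K\sqrt{N-n+1}/n\big)T_v}\Big).$$
Thus the absence of one percent of the agents can reduce the known speed-up from $N^{1/2}$ to $N^{1/4}$. With two active agents, the speed-up becomes a slowdown by $N^{1/4}$.

## 1 Introduction

Federated bandit problems model agents with different data who look for an action that is good for the group. Yi and Vojnovic (2023) introduced a doubly adversarial version, in which losses vary arbitrarily over both time and agents. Qiu et al. (2026) found its minimax regret up to logarithmic factors: a communication term plus $\sqrt{KT/N}$. Both papers evaluate every agent on the same $T$ rounds.

In applications, agents come and go. One client of a news recommender is online all year, while another appears only during a tournament and wants the articles that are popular then. One hospital stays in a trial throughout, while another joins for a season. It is natural to evaluate such an agent on the $T_v$ rounds that it attends.

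With full-information feedback this causes no difficulty. On a network of diameter $D$, each agent can run delayed exponential weights on its own rounds and have regret $O(\sqrt{DT_v\log K})$. Bandit feedback with losses common to all agents is also easy, since running Exp3 alone gives $O(\sqrt{KT_v\log K})$. In the doubly adversarial problem, however, part of a newcomer's objective is visible only to the agents already present. They must explore again for every newcomer, and they pay for it. The agents have the same objective in every round they share, yet their guarantees compete.

We determine which combinations of guarantees are possible. The answer depends on the spectrum of a matrix that records which agents are present together.

### 1.1 Related work

**Federated bandits.** Yi and Vojnovic (2023) proved a regret bound of order $T^{2/3}$. Qiu et al. (2026) obtained $\tilde\Theta(\sqrt{(\rho^{-1/2}+K/N)T})$ using only gossip, where $\rho$ is the spectral gap of the gossip matrix. Under full participation, our upper bound has the same form, with the diameter in place of $\rho^{-1/2}$. In the stochastic model of Réda et al. (2022), agents also explore for one another, because each optimizes its own fixed mixture of local means.

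**Agents that are not always active.** Cesa-Bianchi et al. (2020) treat asynchronous activations with full information and bound the regret summed over agents. Yang et al. (2022) study asynchronous agents that share a stochastic bandit instance. Xu (2026) studies open systems with stochastic rewards. To our knowledge, the attainable individual regrets under adversarial, heterogeneous losses have not been considered.

**Regret on subsequences.** With full information, a single learner can have small regret on many subsequences at once (Freund et al., 1997; Blum and Mansour, 2007). Daniely et al. (2015) showed that this fails for bandits, by hiding a change in a poorly explored interval. Their argument is the closest precedent for our lower bound. Lu et al. (2024) restore the guarantee with one free additional query per round. Blum and Lykouris (2020) give upper bounds for overlapping groups under one-sided feedback. Lattimore (2015) characterizes the trade-off among regrets to different arms. Our problem has a further ingredient: the exploration must be divided among agents, none of whom can sample in place of another.

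### 1.2 Organization of the paper and our contributions

Section 2 defines the model. Sections 3 and 4 give the lower and upper bounds, and Section 5 derives explicit rates. Proofs are in the Appendix. The contributions are the following.

(i) We give a semidefinite condition that every attainable regret vector satisfies up to a factor of 50. It holds for all schedules, weights, horizons and numbers of arms. The hard instance comes from a fixed-point theorem.

(ii) We give an algorithm, PoolExp3, that attains every vector satisfying the condition, up to logarithmic factors and a term $\sqrt{DT_v}$. It needs only $D$ rounds of advance notice of the schedule.

(iii) We find the worst-case price of partial participation. For random participation, we express the price through the largest eigenvalue of an explicit matrix.

## 2 Problem setting

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph on $N$ agents, with distance $d$, and let $D=\max\{1,\operatorname{diam}\mathcal G\}$. The set of arms is $\mathcal A=\{1,\dots,K\}$ with $K\ge2$.

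A *schedule* specifies, for each round $t\le T$, a nonempty set $U_t$ of active agents and a probability vector $w_t$ on $\mathcal V$ that vanishes outside $U_t$. The weights are *uniform* if $w_t(u)=1/|U_t|$ on $U_t$. Put $I_v=\{t:v\in U_t\}$ and $T_v=|I_v|$, and assume $T_v\ge1$. The schedule is known in advance, except in Theorem 4.2.

An oblivious adversary fixes $L=(\ell^u_t(i))\in[0,1]^{T\times N\times K}$. In round $t$, each $v\in U_t$ selects an arm $a^v_t$, sees $\ell^v_t(a^v_t)$, and pays $\bar\ell_t(a^v_t)$, where $\bar\ell_t=\sum_u w_t(u)\ell^u_t$. Its regret is
$$R^v(L)=\mathbb E\sum_{t\in I_v}\bar\ell_t(a^v_t)-\min_{i\in\mathcal A}\sum_{t\in I_v}\bar\ell_t(i).$$
Inactive agents do not play or observe losses, but their nodes relay messages. Following Definition 2.1 of Yi and Vojnovic (2023), a *federated bandit algorithm* may base $a_t^v$ on what each agent $u$ has played and seen through round $t-d(u,v)-1$. Message sizes are unrestricted.

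**Definition 2.1 (attainable regrets).** A vector $r\in(0,\infty)^{\mathcal V}$ is *attainable* if some federated bandit algorithm has $R^v(L)\le r_v$ for all $v$ and $L$.

Three examples, all with uniform weights, will recur:

- *Full participation*, $U_t=\mathcal V$, is the original problem.
- *Random participation* has independent, identically distributed sets $U_t$.
- *Residents and visitors* has $n-1\ge1$ agents that are always active. The other $M=N-n+1$ agents are active one after another for $\tau$ rounds each, so $T=M\tau$.

The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(NKT)$. We write $A\preceq B$ when $B-A$ is positive semidefinite.

## 3 Lower bounds

We begin with the condition that appears in both of our bounds.

**Definition 3.1 (admissible regrets).** A vector $r\in(0,\infty)^{\mathcal V}$ is *admissible* if, for every $s>0$, there are vectors $m_1,\dots,m_T$ with $0\le m_t\le w_t$ coordinatewise such that
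$$\sum_{t\in I_v}\Big(\|w_t-m_t\|_1+\frac Ks\|m_t\|_2^2\Big)\le s\quad\text{whenever } r_v\le s, \tag{1}$$
$$\frac Ks\sum_{t=1}^T m_tm_t^\top\preceq\operatorname{diag}(r). \tag{2}$$

Think of $m_t$ as the part of the weights that is estimated for agents who tolerate regret at most $s$. Condition (1) charges these agents for the ignored weight and for the variance of the estimate. Condition (2) says that the required exploration fits within everybody's budget.

Admissibility is preserved when $r$ increases. It suffices to check $s\in\{r_v:v\in\mathcal V\}$, and each check is a semidefinite feasibility problem.

There is also a simpler sufficient condition. Let $\underline r_t=\min_{v\in U_t}r_v$. Taking $m_t=w_t$ when $\underline r_t\le s$, and $m_t=0$ otherwise, shows that $r$ is admissible if
$$K\sum_{t\in I_v}\|w_t\|_2^2\le r_v^2\ \text{ for all }v,\qquad K\sum_{t=1}^T\frac{w_tw_t^\top}{\underline r_t}\preceq\operatorname{diag}(r). \tag{3}$$

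**Theorem 3.2 (every schedule).** *If $r$ is attainable, then $50r$ is admissible and $50r_v\ge\sqrt{T_v}$ for all $v$. This remains true if all arms are chosen by a central controller that sees all past observations.*

The proof is in Appendix A.1. It considers instances in which arm 1 leads by a margin proportional to $\Delta_t$ in round $t$. The algorithm's exploration on such an instance determines how much an adversary can hide in each round. Brouwer's theorem supplies margins that equal these amounts. At this fixed point, (1) and (2) follow from the agents' regret guarantees.

**Corollary 3.3 (residents and visitors).** *Suppose that every resident is guaranteed regret $r_{\rm res}$ and every visitor is guaranteed regret $r_{\rm vis}\le\tau/200$. Then*
$$r_{\rm res}\,r_{\rm vis}\ge\frac{KT}{40000\,n}.$$

The proof is in Appendix A.2. Keeping $\tau$ fixed and increasing $M$ shows that no sublinear function of $T_v$ alone can bound every agent's regret on all schedules. This holds even with two arms and two active agents.

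## 4 PoolExp3: a federated algorithm for prescribed regrets

The algorithm takes a target vector $r$. It keeps exponential weights for every agent, and in each round the active agents exchange shares of their distributions through common pools.

**Levels.** Let $\Lambda=\log(NK)$, and let $S$ be the number of distinct values of $\lceil\log_2r_v\rceil$. Define
$$\kappa=\frac{\sqrt\Lambda}{3S},\qquad s_v=\max\{2^{\lceil\log_2r_v\rceil},\,\kappa D\},\qquad \eta_v=\frac{\kappa}{s_v}.$$
We call $s_v$ the *level* of $v$. There are at most $S$ levels, and $\eta_vD\le1$.

**Plans.** A *plan* for round $t$ consists of a vector $0\le m^s_t\le w_t$ for each level $s$, and a vector $c_t\ge0$ vanishing outside $U_t$, such that
$$\sum_s\frac Ks\,m^s_t(m^s_t)^\top\preceq\operatorname{diag}(c_t). \tag{4}$$
Plans do not depend on actions or losses. The plan's *charge* to an active agent $v$ is
$$\beta_t(v)=\eta_vD+4\sqrt\Lambda\Big(\|w_t-m_t^{s_v}\|_1+\frac K{s_v}\|m_t^{s_v}\|_2^2+c_t(v)\Big).$$
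Inactive agents have $\beta_t(v)=0$.

**Pools.** Suppose each agent has a mass $\omega_v>0$ and a tentative distribution $x^v$ on the arms. For each level $s$ represented in $U_t$, put
$$\Omega_s=\sum_{v\in U_t:\,s_v=s}\omega_v,\qquad Q_s=\sum_{u\in U_t}m^s_t(u)\sqrt{\omega_u}.$$
The *share* of $u\in U_t$ in pool $s$ is $\theta_{us}=1$ if $s_u=s$. Otherwise it is
$$\theta_{us}=\min\Big\{1,\frac{\Omega_s\,m^s_t(u)}{Q_s\sqrt{\omega_u}}\Big\},$$
read as $0$ when $m^s_t(u)=0$. The sampling distributions $p^u_t$ and the pool distributions $q^s$ solve the linear system
$$p^u_t=\frac{x^u+S^{-1}\sum_s\theta_{us}q^s}{1+S^{-1}\sum_s\theta_{us}},\qquad q^s=\frac{\sum_{u\in U_t}\omega_u\theta_{us}p^u_t}{\sum_{u\in U_t}\omega_u\theta_{us}}. \tag{5}$$

**Estimator.** For $v\in U_t$, the regret to arm $i$ in round $t$ is estimated by
$$g_t(v,i)=1-\sum_{u\in U_t}m^{s_v}_t(u)\,\frac{\big(1-\ell^u_t(a^u_t)\big)p^v_t(a^u_t)+\ell^u_t(a^u_t)\,\mathbb I\{a^u_t=i\}}{p^u_t(a^u_t)}. \tag{6}$$
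This estimates the agent's reward and the comparator's loss, so $g_t\le1$ however much the agents' distributions differ.

> **Algorithm 1: PoolExp3**
>
> **Input:** targets $r$ and a plan for each round.
>
> **Initialization:** two tables $z_0,z_1$ on $\mathcal V\times\mathcal A$ with all entries equal to 1. Cut time into blocks $B_1,B_2,\dots$ of $D$ rounds; the last may be shorter.
>
> **For** each block $B_b$, working on the table $z=z_{b\bmod2}$:
> 1. Multiply each $z(v,i)$ by $\exp(-\eta_v\sum_{t\in B_b}\beta_t(v))$.
> 2. Set $\omega_v=\eta_v\sum_jz(v,j)$ and $x^v(i)=z(v,i)/\sum_jz(v,j)$.
> 3. For each $t\in B_b$, solve (5). Each $u\in U_t$ independently draws $a^u_t\sim p^u_t$.
> 4. Multiply each $z(v,i)$ by $\exp(\eta_v\sum_{t\in B_b\cap I_v}g_t(v,i))$.

The result of step 4 is first needed in block $B_{b+2}$. By then, all observations from $B_b$ have reached every node. Hence PoolExp3 is a federated bandit algorithm.

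Several ingredients have precedents. The table is of the sleeping-experts type (Blum and Mansour, 2007). Interleaving copies to handle delay is due to Weinberger and Ordentlich (2002), and Qiu et al. (2026) combine it with blocks. The shares follow the allocation rule of stratified sampling with costs (Cochran, 1977). System (5) has the form of a Friedkin–Johnsen (1990) equilibrium.

**Theorem 4.1.** *Let $r$ be admissible, with $r_v\ge\sqrt{DT_v}$ for all $v$. There are plans, depending only on $r$, $K$, $D$ and the schedule, for which PoolExp3 satisfies*
$$R^v(L)\le30\,S\sqrt{\log(NK)}\;r_v\qquad\text{for all }v\text{ and }L.$$

**Proof sketch.** The potential is the sum of the entries of a table. Pooling preserves $\sum_{v\in U_t}\omega_vx^v$, so the agents' true regrets cancel in the first-order change of the potential. Up to a logarithmic factor, the shares bound the variance contributed by level $s$ by $(K/s)(\Omega_s\|m^s_t\|_2^2+Q_s^2)$. The second part of this expression is the contribution of round $t$ to the quadratic form in (2), evaluated at $\sqrt\omega$. Admissibility therefore provides charges that keep the expected potential from growing. Details are in Appendices A.3 and A.4.

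**Choice of the plans.** The plans can also be chosen online, by the load-balancing rule of Aspnes et al. (1997). Let
$$y_t(v)=\frac{\sum_{t'\le t}\beta_{t'}(v)}{9S\sqrt\Lambda\,s_v}.$$
For round $t$, choose a plan minimizing $\sum_v(3/2)^{y_t(v)}$. This convex program does not involve later rounds.

**Theorem 4.2.** *Suppose that the schedule is fixed but is announced to the agents only one block at a time, at the start of that block. If the given targets $r$ satisfy the assumptions of Theorem 4.1, then PoolExp3 with these plans has*
$$R^v(L)\le30\,S\sqrt{\log(NK)}\,\log_{3/2}(2N)\;r_v.$$

**Gap between upper and lower bounds.** Suppose that a central controller who knows the schedule attains $r$. We may assume $r_v\le T_v$. By Theorem 3.2, the targets $\max\{50r_v,\sqrt{DT_v}\}$ are admissible, and they have $S=O(\log(2NT))$. PoolExp3 therefore attains
$$\tilde O\big(r_v+\sqrt{DT_v}\big)$$
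for all agents simultaneously. Since $50r_v\ge\sqrt{T_v}$, the characterization is complete up to logarithmic factors on stars, expanders and all other networks of polylogarithmic diameter. On an arbitrary network it is complete for targets $r_v\ge\sqrt{DT_v}$. We do not claim that the delay term is optimal on every graph.

## 5 Explicit rates

In this section the weights are uniform. The *price* $\gamma^*$ of a schedule is the infimum of those $\gamma$ for which $(\gamma\sqrt{T_v})_{v\in\mathcal V}$ is attainable. Both corollaries are proved in Appendix A.5.

### 5.1 Worst-case schedules

**Corollary 5.1.** *If $|U_t|\ge n$ for all $t$, then*
$$\gamma^*\le30\Big(2+\log_4\frac{\max_vT_v}{\min_vT_v}\Big)\sqrt{\Big(D+\frac{K\sqrt{N-n+1}}n\Big)\log(NK)}.$$
*Conversely, for $2\le n\le N$, the residents-and-visitors schedule with $\tau\ge K\sqrt{N-n+1}/n$ has, on every network,*
$$\gamma^*\ge\frac1{300}\sqrt{1+\frac{K\sqrt{N-n+1}}n}.$$

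The part of the regret due to bandit feedback therefore behaves as follows, up to logarithmic factors.

| Active agents $n$ | Bandit term |
|---|---|
| $N$ | $N^{-1/2}\sqrt{KT_v}$ |
| $0.99N$ | $N^{-1/4}\sqrt{KT_v}$ |
| $\sqrt N$ | $\sqrt{KT_v}$ |
| $2$ | $N^{1/4}\sqrt{KT_v}$ |

About $\sqrt N$ agents must be active in each round to guarantee the rate of an ordinary single-agent bandit.

### 5.2 Random participation

Suppose that the empirical distribution of $U_1,\dots,U_T$ converges to the law of a random set $U$, as happens almost surely under random participation. Assume $f_v=\mathbb P(v\in U)>0$ for all $v$, and write $f_U=\min_{v\in U}f_v$. Define
$$H_{uv}=\frac1{(f_uf_v)^{1/4}}\,\mathbb E\bigg[\frac{\mathbb I\{u,v\in U\}}{|U|^2\sqrt{f_U}}\bigg],\qquad \mu=\max_v\,\mathbb E\Big[\frac1{|U|}\,\Big|\,v\in U\Big].$$
Let $\lambda$ be the largest eigenvalue of $H$, and let $J=1+\lfloor\log_4(1/\min_vf_v)\rfloor$.

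**Corollary 5.2.** *There are universal constants $c,C>0$ such that, for all sufficiently large $T$,*
$$c\,(1+K\mu+K\lambda/J)\le(\gamma^*)^2\le CJ^2\log(NK)\,(D+K\mu+K\lambda).$$

If all frequencies are equal and $|U|=n$, then every row of $H$ sums to $1/n$, so $\lambda=\mu=1/n$. The full speed-up survives. This covers the activation pattern in the synthetic experiment of Yi and Vojnovic (2023), a uniformly random half of the agents.

In contrast, let agents $v=1,\dots,N$ be active independently with the Zipf frequencies $f_v=1/v$. Some $v>\lfloor N/2\rfloor$ is active with probability $1-\lfloor N/2\rfloor/N\ge1/2$. By Markov's inequality, $|U|\le4(1+\log N)$ with probability at least $3/4$. Hence
$$\lambda\ge H_{11}\ge\frac{\sqrt{N/2}}{64(1+\log N)^2}.$$
Together with Corollary 5.1 for $n=1$, this gives a price of $N^{1/4}\sqrt K$ on networks of bounded diameter, up to powers of $\log(NK)$. Zipf participation is thus essentially a worst case.

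## 6 Conclusion and future research

When agents attend different rounds, the exploration needed by one is paid for by others. Conditions (1) and (2) describe this trade-off for every schedule, and PoolExp3 realizes it up to logarithmic factors and communication delay.

Two questions remain. One is whether the factor $S$ can be removed by a condition that treats all values of $s$ jointly. The other is whether the pools can be maintained by gossip with short messages, since our algorithm keeps the full tables at every node.

## References

- J. Aspnes, Y. Azar, A. Fiat, S. Plotkin and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM*, 1997.
- A. Blum and T. Lykouris. Advancing subgroup fairness via sleeping experts. *ITCS*, 2020.
- A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 2007.
- N. Cesa-Bianchi, T. Cesari and C. Monteleoni. Cooperative online learning: keeping your neighbors updated. *ALT*, 2020.
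- W. Cochran. *Sampling Techniques*. Wiley, third edition, 1977.
- A. Daniely, A. Gonen and S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.
- Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.
- N. Friedkin and E. Johnsen. Social influence and opinions. *J. Mathematical Sociology*, 1990.
- T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.
- Z. Lu, Q. Zhang, X. Chen, F. Zhang, D. Woodruff and E. Hazan. Adaptive regret for bandits made possible: two queries suffice. *ICLR*, 2024.
- H. Qiu, M. Zhang and N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: a black-box approach. arXiv:2602.06404, 2026.
- C. Réda, S. Vakili and E. Kaufmann. Near-optimal collaborative learning in bandits. *NeurIPS*, 2022.
- M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Information Theory*, 2002.
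- M. Xu. Bandit learning in general open multi-agent systems. arXiv:2605.06202, 2026.
- L. Yang, Y.-Z. J. Chen, M. Hajiesmaili, J. Lui and D. Towsley. Distributed bandits with heterogeneous agents. arXiv:2201.09353, 2022.
- J. Yi and M. Vojnovic. Doubly adversarial federated bandits. arXiv:2301.09223, 2023.

## A Appendix

**Notation.** We write $e_i$ for the point mass on arm $i$. Logarithms without a subscript are natural.

### A.1 Proof of Theorem 3.2

Fix an algorithm, possibly centralized, that attains $r$. Its guarantees also hold in expectation over a random loss tensor.

First give all agents the same losses: an independent fair bit in each round for arm 1, and its complement for every other arm. The expected regret of $v$ is $\frac12\mathbb E|\Sigma|$, where $\Sigma$ is a sum of $T_v$ independent signs. Hölder's inequality and $\mathbb E\Sigma^4\le3T_v^2$ give $\mathbb E|\Sigma|\ge\sqrt{T_v/3}$. Hence $50r_v\ge\sqrt{T_v}$.

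To prove admissibility, fix $s>0$ and define the nonempty compact convex set
$$P=\Big\{\Delta\in[0,1]^T:\ \sum_{t\in I_v}\Delta_t\le s\ \text{ whenever }50r_v\le s\Big\}.$$

*Step 1: a continuous map.* For $\Delta\in P$, let $\mathbb P_\Delta$ make all losses independent Bernoulli variables. At every agent, arm 1 has mean $1/2-\Delta_t/50$ in round $t$, and the other arms have mean $1/2$. For $u\in U_t$, put $\psi_t(u)=\mathbb P_\Delta(a^u_t\ne1)$. Comparing agent $u$ with arm 1 gives
$$\sum_{t\in I_u}\Delta_t\psi_t(u)\le50r_u. \tag{7}$$
Define
$$\phi_t(u)=\frac{Kw_t(u)}{\max\{Kw_t(u),\,s\psi_t(u)\}},\qquad F_t(\Delta)=\sum_{u\in U_t}w_t(u)\phi_t(u),$$
with $\phi_t(u)=0$ when $w_t(u)=0$. The loss tensor takes finitely many values, with probabilities polynomial in $\Delta$. So each $\psi_t(u)$ is a polynomial in $\Delta$, and $F:P\to[0,1]^T$ is continuous.

*Step 2: $F$ maps $P$ into $P$.* Suppose instead that $X=\sum_{t\in I_v}F_t(\Delta)>s$ for some $v$ with $50r_v\le s$. Set
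$$\delta_t(u)=\frac s{8X}\,\phi_t(u)\,\mathbb I\{t\in I_v\}\le\frac18,\qquad\bar\delta_t=\sum_uw_t(u)\delta_t(u).$$
Then $\sum_t\bar\delta_t=s/8$. Since $\psi_t(u)\phi_t(u)\le Kw_t(u)/s$,
$$\sum_t\sum_{u\in U_t}\psi_t(u)\delta_t(u)^2\le\frac{s^2}{64X^2}\cdot\frac{KX}s\le\frac K{64}.$$
Therefore some arm $i\ne1$ satisfies
$$\sum_t\sum_{u\in U_t}\mathbb P_\Delta(a^u_t=i)\,\delta_t(u)^2\le\frac K{64(K-1)}\le\frac1{32}.$$

Let $\mathbb P^\pm$ be obtained from $\mathbb P_\Delta$ by changing the mean of $\ell^u_t(i)$ to $1/2\pm\delta_t(u)$. For $\delta\le1/8$, the Bernoulli divergence satisfies
$$\mathrm{kl}(\tfrac12,\tfrac12\pm\delta)=-\tfrac12\log(1-4\delta^2)\le4\delta^2.$$
By the chain rule, the laws of all actions and observations satisfy $\mathrm{KL}(\mathbb P_\Delta\|\mathbb P^\pm)\le1/8$. By Pinsker's inequality, both laws are within total variation distance $1/4$ of the law under $\mathbb P_\Delta$. They are thus within distance $1/2$ of each other.

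Let $Z=\sum_{t\in I_v}\bar\delta_t\,\mathbb I\{a^v_t=i\}$, which lies in $[0,s/8]$. Comparing $v$ with arm 1 under $\mathbb P^+$, and with arm $i$ under $\mathbb P^-$, gives
$$r_v\ge\mathbb E^+Z,\qquad r_v\ge\frac s8-\mathbb E^-Z-\frac1{50}\sum_{t\in I_v}\Delta_t.$$
We have $|\mathbb E^+Z-\mathbb E^-Z|\le s/16$ and $\Delta\in P$. Adding the two inequalities yields $2r_v\ge s/16-s/50>s/25$, contradicting $50r_v\le s$.

*Step 3: the fixed point.* By Brouwer's theorem, there is $\Delta\in P$ with $F(\Delta)=\Delta$. For this $\Delta$, put $m_t(u)=w_t(u)$ if $u\in U_t$ and $s\psi_t(u)\ge Kw_t(u)$, and $m_t(u)=0$ otherwise. The fixed-point equation becomes
$$\Delta_t=\|w_t-m_t\|_1+\frac Ks\sum_{u:\,m_t(u)>0}\frac{m_t(u)^2}{\psi_t(u)}. \tag{8}$$
Since $\psi_t\le1$ and $\Delta\in P$, condition (1) holds for $50r$. For any $\xi\in\mathbb R^{\mathcal V}$, Cauchy–Schwarz, (8) and (7) give
$$\frac Ks\sum_t\langle m_t,\xi\rangle^2\le\sum_t\Delta_t\sum_{u\in U_t}\psi_t(u)\xi_u^2\le\sum_u50r_u\xi_u^2.$$
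This is condition (2) for $50r$. ∎

### A.2 Proof of Corollary 3.3

Apply Theorem 3.2 with $s=50r_{\rm vis}\le\tau/4$. Summing (1) over the visitors gives $\sum_t\|w_t-m_t\|_1\le T/4$. Let $\xi$ be the indicator vector of the residents. Since $\langle w_t,\xi\rangle\ge1/2$, we get $\sum_t\langle m_t,\xi\rangle\ge T/4$. By Cauchy–Schwarz, $\sum_t\langle m_t,\xi\rangle^2\ge T/16$. Condition (2) now gives
$$\frac{KT}{800\,r_{\rm vis}}\le50(n-1)\,r_{\rm res}.\qquad∎$$

### A.3 Auxiliary lemmas

In Lemmas A.1–A.3 we fix a round and drop its index. Sums over agents range over the active set $U$, and sums over $s$ range over the levels represented in $U$. Expectations are conditional on the history before the block.

**Lemma A.1 (pools).** *System (5) has a unique solution in probability vectors, and all its entries are positive. It satisfies*
$$\sum_u\omega_up^u=\sum_u\omega_ux^u. \tag{9}$$
*Moreover, for each level $s$ and arm $j$,*
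$$\sum_u\frac{m^s(u)^2}{p^u(j)}\sum_{v:\,s_v=s}\omega_v\big(p^v(j)+x^v(j)\big)\le12S\big(\Omega_s\|m^s\|_2^2+Q_s^2\big). \tag{10}$$

*Proof.* We have $S^{-1}\sum_s\theta_{us}\le1$. After substituting for $q^s$, system (5) therefore defines a map on tuples of distributions that contracts $\max_u\|\cdot\|_1$ by a factor of at most $1/2$. Its unique fixed point satisfies, coordinatewise,
$$p^u\ge x^u/2>0,\qquad p^u\ge\theta_{us}q^s/(2S).$$

Clear the denominator in the first equation of (5), multiply by $\omega_u$, and sum over $u$. The terms containing $\theta$ cancel by the second equation. This proves (9).

The definition of the shares gives $\sum_u\omega_u\theta_{us}\le2\Omega_s$. Hence, whenever $m^s(u)>0$,
$$\sum_{v:\,s_v=s}\omega_v(p^v+x^v)\le3\sum_{v:\,s_v=s}\omega_vp^v\le6\Omega_sq^s\le\frac{12S\,\Omega_s}{\theta_{us}}\,p^u.$$
For these $u$ we also have $\Omega_s/\theta_{us}\le\Omega_s+Q_s\sqrt{\omega_u}/m^s(u)$. Multiplying coordinate $j$ by $m^s(u)^2/p^u(j)$ and summing over $u$ proves (10). ∎

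**Lemma A.2 (estimator).** *Let $v\in U$ have level $s$. Then $g(v,i)\le1$ and $|\mathbb Eg(v,i)|\le1$. Furthermore,*
$$0\le\mathbb Eg(v,i)-\langle p^v-e_i,\bar\ell\rangle\le2\|w-m^s\|_1,$$
$$\operatorname{Var}g(v,i)\le\sum_um^s(u)^2\sum_j\frac{p^v(j)+e_i(j)}{p^u(j)}.$$

*Proof.* Write (6) as $1-\sum_um^s(u)Y_u$. The $Y_u$ are independent and nonnegative, with
$$\mathbb EY_u=1-\langle p^v-e_i,\ell^u\rangle\in[0,2].$$
This gives the first two claims. The bias equals $\sum_u(w(u)-m^s(u))\,\mathbb EY_u$, which gives the third.

When $a^u=j$, the numerator of $Y_u$ lies in $[0,1]$ and is at most $p^v(j)+e_i(j)$. Therefore $\mathbb EY_u^2\le\sum_j(p^v(j)+e_i(j))/p^u(j)$, and the variance bound follows. ∎

**Lemma A.3 (one round).** *For every plan,*
$$\sum_v\omega_v\sum_ix^v(i)\big(\mathbb Eg(v,i)+\eta_vD+\eta_v\operatorname{Var}g(v,i)\big)\le\sum_v\omega_v\beta(v).$$

*Proof.* By (9), $\sum_v\omega_v\langle p^v-x^v,\bar\ell\rangle=0$. By Lemma A.2, the terms $\mathbb Eg$ therefore contribute at most $2\sum_v\omega_v\|w-m^{s_v}\|_1$.

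By Lemma A.2 and (10), summed over the $K$ arms, the variance terms contribute at most
$$12S\kappa\sum_s\frac Ks\big(\Omega_s\|m^s\|_2^2+Q_s^2\big)\le4\sqrt\Lambda\sum_v\omega_v\Big(\frac K{s_v}\|m^{s_v}\|_2^2+c(v)\Big).$$
Here we applied (4) to the vector $\sqrt\omega$. Since $4\sqrt\Lambda\ge2$, the definition of $\beta$ completes the proof. ∎

**Lemma A.4 (good plans).** *Under the assumptions of Theorem 4.1, there are plans with $\sum_t\beta_t(v)\le9S\sqrt\Lambda\,s_v$ for all $v$.*

*Proof.* For each level $s$, take $m^s_t$ from Definition 3.1. Put $A_t=\sum_s(K/s)m^s_t(m^s_t)^\top$ and $A=\sum_tA_t$. These matrices are symmetric with nonnegative entries, and (2) gives $A\preceq S\operatorname{diag}(r)$.

Apply the Perron–Frobenius theorem to each irreducible block of $\operatorname{diag}(r)^{-1/2}A\operatorname{diag}(r)^{-1/2}$, treating a zero row as a block of size one. Each block has a positive eigenvector with eigenvalue at most $S$. Concatenating these vectors and multiplying by $\operatorname{diag}(r)^{-1/2}$ gives $h>0$ with $(Ah)_u\le Sr_uh_u$ for all $u$.

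Set $c_t(u)=(A_th)_u/h_u$, which vanishes outside $U_t$. The inequality
$$2\xi_u\xi_v\le\xi_u^2h_v/h_u+\xi_v^2h_u/h_v$$
proves (4). Also $\sum_tc_t(u)\le Sr_u$. Finally, (1) and $DT_v\le r_v^2\le s_v^2$ give
$$\sum_t\beta_t(v)\le\kappa s_v+4\sqrt\Lambda\,(s_v+Sr_v)\le9S\sqrt\Lambda\,s_v.\qquad∎$$

### A.4 Proofs of Theorems 4.1 and 4.2

Consider any sequence of plans. Fix a block $B$, condition on the earlier history, and let $z$ be the table after step 1. Put $X(v,i)=\eta_v\sum_{t\in B\cap I_v}g_t(v,i)$. Then $X(v,i)\le\eta_vD\le1$. The rounds of the block are conditionally independent, so Lemma A.2 gives
$$\mathbb EX(v,i)^2\le\eta_v^2\sum_{t\in B\cap I_v}\big(D+\operatorname{Var}g_t(v,i)\big).$$
Use $e^X\le1+X+X^2$ for $X\le1$, the identity $\eta_vz(v,i)=\omega_vx^v(i)$, and Lemma A.3. We obtain
$$\mathbb E\sum_{v,i}z(v,i)e^{X(v,i)}\le\sum_{v,i}z(v,i)\Big(1+\eta_v\sum_{t\in B}\beta_t(v)\Big)\le\sum_{v,i}z(v,i)\,e^{\eta_v\sum_{t\in B}\beta_t(v)}.$$
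The right side is the sum of the table before step 1. Thus the expected sum of each table after its last block is at most $NK$.

By Jensen's inequality, the logarithm of each final entry has expectation at most $\Lambda$. Adding the bounds for the two tables gives
$$\mathbb E\sum_{t\in I_v}\big(g_t(v,i)-\beta_t(v)\big)\le\frac{2\Lambda}{\eta_v}=6S\sqrt\Lambda\,s_v.$$
The bias in Lemma A.2 is nonnegative, so
$$R^v(L)\le6S\sqrt\Lambda\,s_v+\sum_t\beta_t(v). \tag{11}$$

If $s_v\le2r_v$, then (11) and Lemma A.4 give the bound in Theorem 4.1. Otherwise $s_v=\kappa D>2r_v$, and
$$R^v(L)\le T_v\le r_v^2/D\le\kappa r_v$$
for any plans. This proves Theorem 4.1.

For Theorem 4.2, let $b_t(v)$ be the charges from Lemma A.4 divided by $9S\sqrt\Lambda\,s_v$, so that $\sum_tb_t(v)\le1$. Let $\Psi_t=\sum_v(3/2)^{y_t(v)}$ for the online plans. The plan from Lemma A.4 is a feasible choice in round $t$. Also, $(3/2)^b-1\le b/2$ for $b\in[0,1]$. Hence
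$$\Psi_t-\Psi_{t-1}\le\frac12\sum_v(3/2)^{y_{t-1}(v)}b_t(v)\le\frac12\sum_v(3/2)^{y_T(v)}b_t(v).$$
Summing over $t$ gives $\Psi_T-N\le\Psi_T/2$, and so $y_T(v)\le\log_{3/2}(2N)$. Substituting in (11) and considering the same two cases proves Theorem 4.2. ∎

### A.5 Proofs of Corollaries 5.1 and 5.2

*Proof of Corollary 5.1.* Let $M=N-n+1$, $a^2=D+K\sqrt M/n$, and $r_v=a\sqrt{T_v}$. The first part of (3) holds because $\|w_t\|_2^2\le1/n$.

Order the agents by increasing $T_v$, breaking ties arbitrarily. In every round, the first active agent is among the first $M$ agents. Fix $u$, and let $k_v$ count the rounds of $I_u$ in which $v$ is the first active agent. Since $k_v\le T_v$ and $\sum_vk_v=T_u$,
$$\sum_{t\in I_u}\frac1{\underline r_t}=\sum_v\frac{k_v}{a\sqrt{T_v}}\le\frac1a\sum_v\sqrt{k_v}\le\frac{\sqrt{MT_u}}a\le\frac{n\,r_u}K.$$
Together with $w_tw_t^\top\preceq n^{-1}\operatorname{diag}(\mathbf 1_{U_t})$, this proves the second part of (3). Theorem 4.1 applies with $S\le2+\log_4(\max_vT_v/\min_vT_v)$.

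For the lower bound, suppose $(\gamma\sqrt{T_v})_v$ is attainable. If $\gamma\sqrt\tau\le\tau/200$, Corollary 3.3 gives $\gamma^2\ge K\sqrt M/(40000n)$. Otherwise $\gamma^2>\tau/40000$, which gives the same bound by the assumption on $\tau$. Theorem 3.2 also gives $\gamma\ge1/50$. Averaging the two bounds on $\gamma^2$ proves the claim. ∎

*Proof of Corollary 5.2.* For the upper bound, let $r_v=a\sqrt{Tf_v}$ with $a^2=2(D+K\mu+K\lambda)$. For large $T$, convergence of the empirical distribution gives
$$\frac{Tf_v}2\le T_v\le2Tf_v,\qquad\sum_{t\in I_v}\|w_t\|_2^2\le2\mu Tf_v,\qquad\frac1T\sum_t\frac{w_tw_t^\top}{\sqrt{f_{U_t}}}\preceq2\lambda\operatorname{diag}(\sqrt f).$$
Thus (3) holds and $r_v\ge\sqrt{DT_v}$. Theorem 4.1 applies with $S\le J+1$.

For the lower bound, take any $\gamma>\liminf_T\gamma^*$ and put $a=51\gamma$. By Theorem 3.2, $a\ge1$, and $r_v=a\sqrt{Tf_v}$ is admissible for infinitely many $T$.

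Fix $\sigma\in(0,1]$ and take $s=a\sqrt{T\sigma}$ in Definition 3.1. Summing (1) over agents with $f_v\le\sigma$ gives
$$\sum_{t:\,f_{U_t}\le\sigma}\|w_t-m_t\|_1\le Ns=o(T).$$
Replacing $m_t$ by $w_t$ in these rounds therefore changes each entry of $\sum_tm_tm_t^\top$ by $o(T)$, and likewise each sum $\sum_{t\in I_v}\|m_t\|_2^2$. Discard the other rounds, multiply (1) and (2) by $s/T$, and pass to the limit. With $w_U$ the uniform distribution on $U$, we obtain
$$Kf_v\,\mathbb E\big[1/|U|\,\big|\,v\in U\big]\le a^2\sigma\quad\text{if }f_v\le\sigma,$$
$$K\,\mathbb E\big[w_Uw_U^\top\,\mathbb I\{f_U\le\sigma\}\big]\preceq a^2\sqrt\sigma\operatorname{diag}(\sqrt f).$$
Taking $\sigma=f_v$ in the first inequality gives $K\mu\le a^2$. For the second, note that
$$f_U^{-1/2}\le\sum_{j=0}^{J-1}2^{j+1}\,\mathbb I\{f_U\le4^{-j}\}.$$
Summing over $\sigma=4^{-j}$ with weights $2^{j+1}$ gives $K\lambda\le2Ja^2$. Hence $1+K\mu+K\lambda/J\le4(51\gamma)^2$ for every $\gamma>\liminf_T\gamma^*$, which proves the claim. ∎
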